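# A Short Proof of Variational Recovery in Probabilistic Boolean Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Deterministic Input, Noisy output And gate (DINA) model describes a binary data matrix as a noisy Boolean product of two binary factors. Kunes, Yin and Gu gave sample-complexity guarantees for recovering both factors by two coordinate ascent variational algorithms, one mean-field and one fully parametrized. We prove both guarantees by a single short argument. Each entry of the Boolean product is determined by a few latent bits, and this lets one random variable bound every error at every iteration. One application of Markov's inequality finishes the proof. The assumptions and the initialization radius are unchanged, the constants are explicit, and one sweep suffices. For the fully parametrized algorithm, the sample size involves the logarithm of the number of attribute profiles. We show by example that this term cannot be dropped.

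**Keywords:** Boolean matrix factorization; Certificates; Coordinate ascent; DINA model; Sample complexity; Variational inference.

## 1 Introduction

Boolean matrix factorization explains a binary matrix through a small number of binary latent attributes. In the DINA model (Junker and Sijtsma, 2001), a matrix $\mathbf A$ lists the attributes of each subject and a matrix $\mathbf Q$ lists the requirements of each item. Up to noise, a subject answers an item correctly when all its requirements are met. Gu and Xu (2023) proved consistency of joint maximum likelihood for the two matrices. More recently, Lin and Xu (2026) characterized identifiability without single-attribute items, and Gu, Huang and Xu (2026) obtained exact spectral recovery in additive binary feature models.

For variational inference in the DINA model, the main guarantee is Theorem 1 of Kunes, Yin and Gu (n.d.), whom we cite as KYG. It states that two coordinate ascent algorithms, started near the truth, recover both factors from $\tilde\Omega(1/(\epsilon\Xi\min(\epsilon,\rho)))$ subjects and items. Here $\epsilon$ and $\rho$ measure the signal and $\Xi$ is an identifiability constant. KYG prove its two parts with Bernstein's inequality and union bounds, after the analysis of EM for crowdsourcing by Zhang et al. (2016). We know of no other proof.

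**Our Contributions.** We reprove this theorem with three simplifications.

1. All updates of both algorithms are treated as one block update, so the two matrices and the two parts share one analysis.
2. The effect of imperfect variational parameters is bounded by counting the bits that force an ideal response. No product of variational parameters is expanded, and KYG's initialization radius comes out exactly.
3. One random variable controls both the failure probability and the estimation error. We need only its mean, so no concentration theorem is invoked.

Separately, we give an example showing how the logarithmic factor in the fully parametrized case has to be read.

The ingredients have familiar origins. Refining a good initial estimate in one round is the scheme of Zhang et al. (2016), adopted by KYG. Comparing an update with its oracle version is also central in Zhang and Zhou (2020) and Gao and Zhang (2022). Certificates are a standard notion for Boolean functions (Buhrman and de Wolf, 2002), and the use of exponential moments goes back at least to Chernoff (1952). The proofs below use no result from these papers.

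We had access to the main text of KYG but not to their supplement. Our account of their proof, and our formulation of their fully parametrized algorithm, therefore follow the descriptions in their main text.

§ 2 sets up the model and § 3 the algorithms. § 4 states the guarantees, and § 5 discusses their scope. Complete proofs appear in the Supplementary Material after the references.

## 2 Model Setup

Write $[M]=\{1,\dots,M\}$, and let $\succeq$ denote the coordinatewise order. The true parameter is a fixed pair $\theta^*=(\mathbf A,\mathbf Q)\in\{0,1\}^{N\times K}\times\{0,1\}^{P\times K}$. For any pair $\theta=(\mathbf a,\mathbf q)$ of this shape, the *ideal response* in cell $c=(i,j)$ is

$$R_c(\theta)=\mathbb 1(a_i\succeq q_j)=\prod_{k=1}^K\bigl(1-(1-a_{ik})q_{jk}\bigr),$$

where $a_i$ and $q_j$ are rows of $\mathbf a$ and $\mathbf q$.

We keep the standing conditions of KYG's theorem. The fitted dimension equals $K$, and all slipping and guessing probabilities equal a known $s\in(0,1/2)$. Thus $Y_c$ is obtained by flipping $R_c(\theta^*)$ with probability $s$, independently across cells. Put

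$$\epsilon=\tfrac12-s,\qquad \rho=\log\frac{1-s}{s}=\log\frac{1+2\epsilon}{1-2\epsilon}\ge4\epsilon .$$

In particular, $\min(\epsilon,\rho)=\epsilon$. Let $Z_c=-1$ if cell $c$ is flipped and $Z_c=1$ otherwise. These signs are independent with mean $2\epsilon$. Up to a term free of $\theta$, the log-likelihood is

$$\mathcal L(\theta)=\rho\sum_c(2Y_c-1)R_c(\theta).\tag{1}$$

## 3 Variational Inference Algorithms

**Variational Families.** Each algorithm partitions the entries of $\theta$ into *blocks* $b$ and maintains a product distribution $V=\prod_bV_b$. We use KYG's numbering.

- *Algorithm 1 (mean-field).* Every entry is a block. The factors for $a_{ik}$ and $q_{jk}$ are Bernoulli with means $\alpha_{ik}$ and $\gamma_{jk}$.
- *Algorithm 2 (full parametrization).* Every row $a_i$ is a block, whose factor $\chi_i$ is a distribution on the $2^K$ attribute profiles. Every entry $q_{jk}$ is a block, as before.

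A block in row $i$ of $\mathbf a$ affects only the $P$ cells of subject $i$. A block in row $j$ of $\mathbf q$ affects only the $N$ cells of item $j$. Call this set of cells $I_b$, and put $n_b=|I_b|$.

**Coordinate Ascent Updates.** Let $\theta[b\to x]$ be $\theta$ with block $b$ set to $x$. By (1), maximizing the evidence lower bound over $V_b$ gives

$$V_b^{\rm new}(x)\propto p_b(x)\exp\Bigl\{\rho\sum_{c\in I_b}(2Y_c-1)\,\mathbb E_{\theta\sim V}R_c(\theta[b\to x])\Bigr\},\tag{2}$$

where $p_b$ is the contribution of the prior. For example, in Algorithm 1 this reads

$$\operatorname{logit}\gamma_{jk}^{\rm new}=-\rho\sum_{i=1}^N(2Y_{ij}-1)(1-\alpha_{ik})\prod_{l\ne k}\bigl(1-(1-\alpha_{il})\gamma_{jl}\bigr)+\Phi_k\log\frac{\delta}{1-\delta},$$

which is KYG's Eq. (11). Here $\delta\in(0,1/2]$ is the fixed spike parameter of their cumulative shrinkage prior, and $\Phi_k\in[0,1]$ is the current variational probability that column $k$ is redundant.

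A *sweep* updates every block, sequentially in any order or in parallel. Algorithm 2 is initialized through $\gamma$ alone, so it begins by updating all the $\chi_i$.

**Prior Weights.** For an entry of $\mathbf q$, the ratio $p_b(1)/p_b(0)$ equals $(\delta/(1-\delta))^{\Phi_k}$. For a block of $\mathbf a$, the weights are uniform. In both cases

$$p_b(x)/p_b(x')\le1/\delta\qquad\text{for all }x,x'.\tag{3}$$

Our recovery proof uses nothing else about the prior. The weights may depend on the data and change between updates, so the shrinkage parameters need not be tracked. Nonuniform or learned profile weights with bounded ratios are covered by decreasing $\delta$ in (3).

## 4 Theoretical Guarantees

We use KYG's two identifiability conditions, with a constant $\Xi\in(0,1)$ and the convention $0^0=1$.

**Assumption 1.** *For every $(i,k)\in[N]\times[K]$, $\ \sum_{j=1}^PQ_{jk}\prod_{l\ne k}A_{il}^{Q_{jl}}\ge\Xi P$.*

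**Assumption 2.** *For every $(j,k)\in[P]\times[K]$, $\ \sum_{i=1}^N(1-A_{ik})\prod_{l\ne k}A_{il}^{Q_{jl}}\ge\Xi N$.*

Define the initialization radius, and the set of cells changed by giving block $b$ the value $x$, by

$$\eta=1-\Bigl(1-\frac{\epsilon\Xi}{2}\Bigr)^{1/K},\qquad D_{b,x}=\{c\in I_b:R_c(\theta^*[b\to x])\ne R_c(\theta^*)\}.$$

Since $1-K\eta\le(1-\eta)^K\le1-\eta$, we have $\epsilon\Xi/(2K)\le\eta\le\epsilon\Xi/2$.

**Theorem 1** (KYG's Theorem 1, with explicit constants). *Let Assumptions 1 and 2 hold. Fix $\mathcal M>0$ and $\xi\in(0,1)$, and put $\mu=\min(\mathcal M,\eta)$. Let $H=2^K$ in Part (A) and $H=K$ in Part (B). Suppose that*

$$N\ge\frac{2}{\epsilon^2\Xi}\log\frac{2PK}{\xi\delta\mu},\qquad P\ge\frac{2}{\epsilon^2\Xi}\log\frac{2NH}{\xi\delta\mu},\tag{4}$$

*or, more generally, that*

$$W:=\sum_b\sum_{x\ne\theta_b^*}e^{-\epsilon^2|D_{b,x}|/2}\le\xi\delta\mu.\tag{5}$$

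*Then the corresponding statement below holds with probability at least $1-\xi$, simultaneously for all initializations, update orders and weights satisfying (3).*

*(A) If $\max_{j,k}|\gamma^{(0)}_{jk}-Q_{jk}|\le\eta$, then after every sweep of Algorithm 2, for all $i,j,k$,*

$$|\widehat\gamma_{jk}-Q_{jk}|<\mathcal M\qquad\text{and}\qquad\arg\max\widehat\chi_i=A_i .$$

*(B) If $\max_{j,k}|\gamma^{(0)}_{jk}-Q_{jk}|\le\eta$ and $\max_{i,k}|\alpha^{(0)}_{ik}-A_{ik}|\le\eta$, then after every sweep of Algorithm 1, for all $i,j,k$,*

$$|\widehat\gamma_{jk}-Q_{jk}|<\mathcal M\qquad\text{and}\qquad|\widehat\alpha_{ik}-A_{ik}|<\mathcal M .$$

Supplement S.1 contains the whole proof. Because $\epsilon^2=\epsilon\min(\epsilon,\rho)$, condition (4) is KYG's rate $\tilde\Omega(1/(\epsilon\Xi\min(\epsilon,\rho)))$ with the logarithms written out.

In Part (A), the logarithm in the condition on $P$ includes $\log 2^K$. This is a constant for fixed $K$, but it matters when $K$ grows. The remaining two results concern only this term. First, it reduces to order $\log K$ when single-attribute items are plentiful, as in KYG's Example 1.

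**Corollary 1** (Single-attribute items). *If each canonical basis vector occurs at least $\Xi P$ times as a row of $\mathbf Q$, then Part (A) holds with $H=2K$.*

Second, no such reduction is possible under Assumptions 1 and 2 alone.

**Theorem 2** (The number of profiles matters). *Fix $s=1/4$ and $\delta\in(0,1/2]$. For every positive multiple $K$ of $10$, there is a pair $(\mathbf A,\mathbf Q)$ satisfying Assumptions 1 and 2 with $\Xi=1/(3K)$ and*

$$\frac{K}{480\,\epsilon^2\Xi}\le N,P\le K^2$$

*for which the following holds. With probability tending to one as $K\to\infty$, Algorithm 2 with uniform profile weights, started at $\gamma^{(0)}=\mathbf Q$, has $A_1\notin\arg\max\widehat\chi_1$ after every sweep.*

Both results are proved in Supplement S.2. In Theorem 2, the sample sizes exceed $1/(\epsilon^2\Xi)$ by a factor larger than any fixed power of $\log(NPK)$. Hence the $\tilde\Omega$ in Part (A) must either treat $K$ as fixed or count $\log2^K$ among its logarithms. Theorem 1 proves Part (A) under both readings. Part (B) needs no such convention.

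## 5 Discussion

The proof uses two properties of the Boolean product. A wrong block changes at least a fraction $\Xi$ of the responses it can affect. Each of those responses is also forced by at most $K$ other blocks. The second property explains the initialization radius, which solves $(1-\eta)^K=1-\epsilon\Xi/2$. The argument applies to any other gate with these two properties.

Like KYG's theorem, the result is local and assumes a known common noise rate. Its event of success does not depend on the starting point, so an initializer may use the same data without sample splitting. We do not address how to reach the required neighborhood for a general $\mathbf Q$.

## References

Buhrman, H. and de Wolf, R. (2002). Complexity measures and decision tree complexity: A survey. *Theoretical Computer Science*, 288(1):21–43.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507.

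Gao, C. and Zhang, A. Y. (2022). Iterative algorithm for discrete structure recovery. *Annals of Statistics*, 50(2). arXiv:1911.01018.

Gu, Y., Huang, C., and Xu, Z. (2026). CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930.

Gu, Y. and Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association*, 118(541):746–760.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, 25(3):258–272.

Kunes, R. Z., Yin, M., and Gu, Y. (n.d.). Scalable variational inference for probabilistic Boolean matrix factorization with unknown latent dimension. Manuscript.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

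Zhang, A. Y. and Zhou, H. H. (2020). Theoretical and computational guarantees of mean field variational inference for community detection. *Annals of Statistics*, 48(5). arXiv:1710.11268.

Zhang, Y., Chen, X., Zhou, D., and Jordan, M. I. (2016). Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research*, 17(102):1–44.

# Supplementary Material

## S.1 Proof of Theorem 1

Call a factor $V_b$ *accurate* if $V_b(\theta_b^*)\ge1-\eta$.

**Lemma S.1** (Separation). *If $x\ne\theta_b^*$, then $|D_{b,x}|\ge\Xi n_b$.*

*Proof.* The sums in Assumptions 1 and 2 count exactly the ideal responses changed by flipping $A_{ik}$ and $Q_{jk}$, respectively. This covers blocks with one entry.

Now let $b$ be the row $a_i$. If $x_k<A_{ik}$ for some $k$, every item counted by Assumption 1 for $(i,k)$ changes its response from 1 to 0. Otherwise $x\succeq A_i$ and $x_k>A_{ik}$ for some $k$, and every item counted for that $(i,k)$ changes from 0 to 1. ∎

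**Lemma S.2** (Certificates). *If all factors other than $V_b$ are accurate, then for every $x$,*

$$\left|\log\frac{V_b^{\rm new}(x)}{V_b^{\rm new}(\theta_b^*)}-\log\frac{p_b(x)}{p_b(\theta_b^*)}+\rho\sum_{c\in D_{b,x}}Z_c\right|\le\rho\epsilon\Xi n_b .$$

*Proof.* Fix a value $y$ of block $b$ and a cell $c=(i,j)\in I_b$, and write $(\mathbf a,\mathbf q)=\theta^*[b\to y]$. We choose entries that force the value of $R_c(\mathbf a,\mathbf q)$.

- If the value is 1, choose for each $k$ one entry with $a_{ik}=1$ or $q_{jk}=0$.
- If the value is 0, choose one pair with $a_{ik}=0$ and $q_{jk}=1$.

At most $K$ chosen entries lie outside $b$. This also holds for $K=1$, since then $b$ contains $a_{i1}$ or $q_{j1}$. Under $V$, the at most $K$ blocks containing these outside entries all take their true values with probability at least $(1-\eta)^K=1-\epsilon\Xi/2$. Hence

$$\bigl|\mathbb E_VR_c(\theta[b\to y])-R_c(\theta^*[b\to y])\bigr|\le\epsilon\Xi/2 .$$

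Substitute this in (2) for $y=x$ and $y=\theta_b^*$. The total error in the log ratio is at most $\rho\epsilon\Xi n_b$. Finally, $(2Y_c-1)\{R_c(\theta^*[b\to x])-R_c(\theta^*)\}$ equals $-Z_c$ on $D_{b,x}$ and zero elsewhere. ∎

*Proof of Theorem 1.* Lemma S.1 gives $W\le PKe^{-\epsilon^2\Xi N/2}+NHe^{-\epsilon^2\Xi P/2}$, so (4) implies (5). Assume (5), and define

$$T_{b,x}=\sum_{c\in D_{b,x}}(Z_c-\epsilon),\qquad S=\sum_b\sum_{x\ne\theta_b^*}e^{-\epsilon T_{b,x}} .$$

Since $Z_c$ is a sign with mean $2\epsilon$,

$$\mathbb Ee^{-\epsilon Z_c}=\cosh\epsilon-2\epsilon\sinh\epsilon=\sum_{r\ge0}\frac{(1-4r)\epsilon^{2r}}{(2r)!}\le1-\tfrac32\epsilon^2\le e^{-3\epsilon^2/2}.$$

By independence, $\mathbb Ee^{-\epsilon T_{b,x}}\le e^{-\epsilon^2|D_{b,x}|/2}$, and so $\mathbb ES\le W$. Markov's inequality gives $S<\delta\mu$ with probability at least $1-\xi$. We work on this event, which depends only on the noise. Since $S<1$, every $T_{b,x}$ in the sum is positive.

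Consider an update of $V_b$ computed from accurate factors. For $x\ne\theta_b^*$, the two lemmas, (3) and $\rho\ge\epsilon$ give

$$V_b^{\rm new}(x)\le\frac{V_b^{\rm new}(x)}{V_b^{\rm new}(\theta_b^*)}\le\frac{e^{-\rho T_{b,x}}}{\delta}\le\frac{e^{-\epsilon T_{b,x}}}{\delta}.$$

Summing over $x\ne\theta_b^*$ yields

$$1-V_b^{\rm new}(\theta_b^*)\le S/\delta<\mu\le\eta,\tag{S.1}$$

so the new factor is accurate too.

The initial factors are accurate by hypothesis. In Algorithm 2 the initial $\chi_i$ are never read, so we may take them to be point masses at $A_i$. By induction, (S.1) holds at every update. For a Bernoulli factor, its left side is $|\widehat\alpha_{ik}-A_{ik}|$ or $|\widehat\gamma_{jk}-Q_{jk}|$, and $\mu\le\mathcal M$. For a row factor, it gives $\widehat\chi_i(A_i)>1-\eta>1/2$, so $A_i$ is the unique mode. This proves both parts. ∎

## S.2 Proofs of Corollary 1 and Theorem 2

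Write $h(x,x')$ for the Hamming distance between two profiles. For any $u\ge0$,

$$\sum_{x\ne A_i}u^{h(x,A_i)}=(1+u)^K-1.\tag{S.2}$$

*Proof of Corollary 1.* For the block $b=a_i$, the single-attribute items give $|D_{b,x}|\ge\Xi P\,h(x,A_i)$. Put $u=e^{-\epsilon^2\Xi P/2}$. Condition (4) with $H=2K$ gives $2NKu\le\xi\delta\mu/2$, and in particular $Ku\le1$. By (S.2), the row blocks contribute at most $N(e^{Ku}-1)\le2NKu$ to $W$. The entries of $\mathbf q$ contribute at most $\xi\delta\mu/2$, as before. Thus (5) holds. ∎

*Proof of Theorem 2.* Identify binary vectors with subsets of $[K]$. Put $m=K/10$ and $U=\{3,\dots,K\}$.

**Construction.** Subject 1 has profile $U$. For each $k\in[K]$, there are $m$ further subjects with profile $[K]\setminus\{k\}$, whom we call *ordinary*. The items are:

- for each $(w,k)\in\{1,2\}\times[K]$, a group of $m$ items requiring $\{w,k\}$;
- a group of $m$ items requiring $U$;
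- for each $k\in U$, one item requiring $\{k\}$.

Both $N=Km+1$ and $P=(2K+1)m+K-2$ lie between $Km$ and $3Km$. Since $1/(\epsilon^2\Xi)=48K$, the stated bounds on $N$ and $P$ follow.

Each sum in the assumptions is at least $m\ge\Xi\max(N,P)$. For Assumption 2, use the subjects lacking only $k$. For Assumption 1 and an ordinary subject, use the group $(w,k)$, where $w\in\{1,2\}$ is an attribute the subject has. For subject 1, use the group requiring $U$ if $k\in U$, and the group $(k,k)$ otherwise.

**All factors except $\chi_1$ stay accurate.** Subject 1 changes the log-odds in an update of $\gamma_{jk}$ by at most $\rho=\log3$. Absorb this contribution into $p_b$. The remaining factors then follow Algorithm 2 on the ordinary subjects alone, with weights satisfying (3) for $\delta/3$. Both assumptions still hold for this reduced problem. We check (5) for it.

Let $b=a_i$ for an ordinary subject $i$, and pick $w\in A_i\cap\{1,2\}$. If $w\in x$, the group $(w,k)$ changes its ideal response for every $k$ at which $x$ and $A_i$ differ. If $w\notin x$, it changes for each of the $K-1$ attributes $k\in A_i$. In both cases $|D_{b,x}|\ge m\,h(x,A_i)/2$. For an entry of $\mathbf q$, we have $|D_{b,x}|\ge m$. By (S.2),

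$$W\le PKe^{-m/32}+Km\bigl\{(1+e^{-m/64})^K-1\bigr\}=O(K^3e^{-K/640}).$$

Take $\xi=1/K$ and $\mathcal M=\eta\ge1/(24K^2)$. For large $K$, condition (5) holds with $\delta/3$ in place of $\delta$. By (S.1), with probability at least $1-1/K$, all factors other than $\chi_1$ are accurate throughout the run.

**Subject 1 is misclassified.** Let $F$ be the set of $k\in U$ for which subject 1's response to the item $\{k\}$ is flipped. Then $|F|\sim\mathrm{Binomial}(K-2,1/4)$, so $|F|\ge K/5=2m$ with probability tending to one.

On this event, take $b=a_1$ and $x=U\setminus F$. The set $D_{b,x}$ consists of the $m$ cells whose items require $U$ and the $|F|$ flipped cells just described. Hence $\sum_{c\in D_{b,x}}Z_c\le m-|F|\le-m$. Also $\epsilon\Xi P\le m/4$. When both events occur, Lemma S.2 shows that every update of $\chi_1$ satisfies

$$\log\frac{\chi_1^{\rm new}(x)}{\chi_1^{\rm new}(A_1)}\ge\rho\Bigl(m-\frac m4\Bigr)>0 .$$

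Thus $A_1$ is never a mode. ∎
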